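\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Impromptu repair of an MST: the cost of staying on the tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The repair of a minimum spanning tree (MST) in a network of $n$ nodes is
\emph{impromptu} if, between updates, a node stores only $n$, its own and its
neighbors' ID's, the weights of its edges, and which of them are in the tree.
King, Kutten and Thorup (PODC 2015) repair an MST after an edge deletion with
$O(n\log n/\log\log n)$ expected messages of $O(\log n)$ bits, and ask whether
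so many are needed. We show that the answer depends on how many messages may be
sent \emph{off the tree}, over edges outside the old MST. A randomized
algorithm, asynchronous or synchronous with polynomial running time, that sends
at most $q$ off-tree messages in expectation must send
$\Omega(n+n\log(n/q)/\log\log n)$ messages in all, even in planar networks.
Their algorithm sends one off-tree message. It is therefore optimal among all
such algorithms that send at most $n^{1-\eps}$, for any fixed $\eps>0$.

We also give an asynchronous Monte Carlo algorithm that performs the repair with
$O(n)$ expected messages, which is optimal. The algorithm can be tuned to a
budget $q$, and it matches the lower bound whenever
$n/2^{(\log n)^{1-\eps}}\le q\le n$. Thus $O(n)$ messages suffice exactly when
$n/(\log n)^{O(1)}$ of them may leave the tree.
\end{abstract}

\section{Introduction}

When an edge of a minimum spanning tree (MST) fails, the tree falls into two
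pieces, and the network has to find the lightest edge between them. A node knows
the names of its neighbors, but not the piece to which each belongs. Asking them
all costs a message per edge. Storing the answers in advance means keeping them
up to date as the tree changes.

In 2015, King, Kutten and Thorup \cite{KKT} showed that neither is necessary.
Their procedure FindAny finds some edge between the pieces with $O(n)$ expected
messages, and their procedure FindMin finds the lightest one with
$O(n\log n/\log\log n)$. Both are \emph{impromptu}: they need no information
left over from earlier updates. The last question in their paper is whether
FindMin needs its extra factor, or whether its cost can be brought down towards
that of FindAny. We know of no later improvement to their bound for impromptu
repair, and of no superlinear lower bound for randomized impromptu repair.

This paper answers the question for repair. FindMin communicates only along the
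tree. We show that it is optimal among algorithms that do so, and that it remains
optimal if $n^{1-\eps}$ messages may be sent over other edges. If
$n/(\log n)^{O(1)}$ such messages are allowed, the extra factor can be removed
entirely.

\medskip

We use the model of \cite{KKT}. The network is an undirected graph $G$ with $n$
nodes. The nodes have distinct ID's in $\{1,\dots,n^c\}$, for a constant
$c\ge4$. Edge weights are in $\{1,\dots,u\}$, ties are broken by the ID's of the
endpoints, and a message has $O(\log(n+u))$ bits. The edges of the minimum
spanning forest are \emph{marked}. Between updates, a node knows $n$, its own ID
and, for each of its edges, the weight, the ID at the other end, and whether the
edge is marked. It knows nothing else. Updates come one at a time. The two
endpoints of the updated edge are notified, and every other node is idle until it
receives a message. A repair is \emph{correct} if it ends with the new minimum
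spanning forest marked at both ends of each of its edges, and no other marks. A
message is \emph{off-tree} if it is sent over an edge that was unmarked before
the update. ``W.h.p.'' means with probability at least $1-n^{-c'}$ for any
prescribed constant $c'$. Throughout, $n$ is sufficiently large. We show:

\begin{theorem}\label{t:lower}
Let $1\le q\le n$, and let weights be polynomial in $n$. Consider a randomized
impromptu algorithm that is asynchronous, or synchronous with expected running
time polynomial in $n$. Suppose that it repairs every deletion in every $n$-node
network correctly with probability at least $2/3$, and sends at most $q$ off-tree
messages in expectation. Then for some deletion in some connected planar $n$-node
network, its expected number of messages is
\[
\Omega\Big(n\Big(1+\frac{\log(n/q)}{\log\log n}\Big)\Big).
\]
This holds even if the nodes share their random bits.
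\end{theorem}

There is no restriction on how the algorithm computes with ID's and weights. Some
bound on the time is needed in the synchronous case, since otherwise a message of
any length can be encoded in the choice of a round.

\begin{theorem}\label{t:upper}
There is an asynchronous impromptu algorithm, using private random bits, that
repairs an MST w.h.p.\ after a deletion or a weight increase, in expected time
and messages $O(n)$.

More generally, let $n^{2/3}\le q\le n$ and $\lambda=\log(n/q)+\log\log n$. The
algorithm can be set to send at most $q$ off-tree messages in expectation, and
then its expected time and messages are
\[
O\Big(n\Big(1+\frac{\lambda}{\log(2+(\log n)/\lambda)}\Big)\Big).
\]
\end{theorem}

Insertions and weight decreases already cost $O(n)$ messages \cite{KKT}, so every
update can now be handled with $O(n)$ expected messages. During a repair our
algorithm uses a polylogarithmic number of words of memory per incident edge,
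which is more than FindMin uses. All of it is erased when the repair ends.
Together with FindMin, the two theorems give the following.

\begin{corollary}\label{c:tight}
Fix $0<\eps<1$ and let weights be polynomial. Among asynchronous impromptu
algorithms that are correct w.h.p.\ and send at most $q$ off-tree messages in
expectation, the optimal expected number of messages for a deletion is
$\Theta(n(1+\log(n/q)/\log\log n))$, provided that
\[
1\le q\le n^{1-\eps}\qquad\text{or}\qquad n/2^{(\log n)^{1-\eps}}\le q\le n .
\]
For $1\le q\le n$, it is $O(n)$ if and only if $q\ge n/(\log n)^{O(1)}$.
\end{corollary}

For the values of $q$ between these two ranges, our bounds differ by a factor of
$O(\log\log n)$ at most.

A few off-tree messages can join distant parts of the network, so the lower bound
cannot come from one fixed two-party cut. We use a tree with many long legs, more
than the off-tree messages can touch, and show that a typical leg has to carry a
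long conversation. The obstacle is that a player who simulates everything outside
one leg sees both ends of every candidate edge, and so knows the answer. We get
around this with \emph{illegal} networks, in which a few ID's occur twice. The
algorithm cannot notice the repeated ID's, but they hide the answer from that
player.

The algorithm is built from two procedures:
\begin{itemize}[noitemsep]
\item Sample: the sampling step of FindAny, applied to short strings so that
many samples fit in one message.
\item FindInduced($U$): finds, with constant probability, the lightest edge
between the two pieces that has both endpoints in a given set $U$. It uses
$O(n+|U|\log^2n)$ messages.
\end{itemize}
We hash the nodes into classes. Each pair of classes is then a subproblem that
FindInduced can solve cheaply, and Sample chooses the subproblems worth solving.

\medskip\noindent{\bf Other previous work}

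\noindent{\it Repair and construction:} Awerbuch, Cidon and Kutten \cite{ACK}
achieve $O(n)$ amortized messages per update by storing information between
updates. Work following \cite{KKT} has studied time--message trade-offs for
construction \cite{GP,IKM}, ignoring logarithmic factors. Mashreghi and King
\cite{MK} construct an MST asynchronously with $O(n^{3/2}\log^{3/2}n)$ messages,
and with $\tilde O(n)$ if a spanning tree is available to synchronize the phases.
FindInduced has such a tree, but can afford to traverse it only $O(1)$ times.

\medskip\noindent{\it Lower bounds:} The message bounds for broadcast, leader
election and tree verification in \cite{AGPV,KPPRT,KRT} need unknown neighbors,
comparison-based algorithms, or very large ID's. They do not apply here.

\medskip\noindent{\it Similar techniques:} Playing one random participant against
all the others is the symmetrization of Phillips, Verbin and Zhang \cite{PVZ}.
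Lemma~\ref{l:planted} is a variant of the information argument for set
disjointness \cite{BJKS}. Lemma~\ref{l:nested} adapts the round elimination bound
for greater-than \cite{MNSW,SV} to nested sets. The closest result we know is the
multi-pass bound of Guha and McGregor \cite{GM} for the minimum missing element.
Discarding subproblems by solving random ones follows Chan \cite{Chan}. Inside
FindInduced we use Bor\r{u}vka's algorithm with random mating, and a sampled
version of the synchronizer $\alpha$ of \cite{Aw}. Waiting for a constant
fraction of the outgoing edges is an idea from \cite{MK}.

\medskip\noindent{\bf Definitions and Organization}

\noindent{\it Definitions:} The deletion splits a tree into a \emph{red} tree and
a \emph{blue} tree. A \emph{cut edge} joins a red node to a blue node. As in
\cite{KKT}, the \emph{edge number} of an edge consists of the ID's of its
endpoints, smaller first, and a \emph{broadcast-and-echo} sends one message down
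each edge of a rooted tree and one message back up. We write
$[k]=\{1,\dots,k\}$, $\lg=\log_2$, and $\|p-p'\|$ for total variation distance.
Information is measured in bits, so Pinsker's inequality gives
$\|p-p'\|\le\sqrt{\mathrm{KL}(p\,\|\,p')}$.

\smallskip\noindent{\it Organization:} Section~\ref{s:two} gives three lemmas on
two-party protocols, and Section~\ref{s:lower} proves Theorem~\ref{t:lower}.
Section~\ref{s:induced} describes Sample and FindInduced. Section~\ref{s:repair}
proves Theorem~\ref{t:upper} and the corollary. The Appendix contains one
deferred proof.

\section{Two-party protocols}\label{s:two}

The first lemma is the standard way to skip silent rounds; see \cite{IW,PPS}.

\begin{lemma}\label{l:sim}
Let the nodes of a synchronous system with $O(\log n)$-bit messages be divided
between two players. Each player knows the initial states and random bits of its
own nodes, and the edges between the two parts have $O(\log n)$-bit names known to
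both. Let $\tau$ be polynomial in $n$. With $O(s+1)$ alternating messages of
$O(\log n)$ bits, the players can decide whether more than $s$ messages cross
between the parts in the first $\tau$ rounds. If not, each learns the execution
of its own nodes in these rounds.
\end{lemma}

\begin{proof}
Order the crossing messages by round, breaking ties in a fixed way. The players
keep a common list of crossing messages, initially empty. Each simulates its
nodes as if they received only the crossing messages in the list, and announces
the first unlisted crossing message that they would send, with its round and
edge, or ``none''. The earlier announcement is appended to the list.

Suppose the list is a prefix of the true sequence, and the next true message is
sent in round $t$. All crossing messages of earlier rounds are listed, so both
simulations are correct about what is sent up to round $t$. Hence the next true
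message is the one appended. If there is no next message, both simulations are
exact and both players announce ``none''. They stop then, or when the list has
more than $s$ entries.
\end{proof}

The second lemma says that a short conversation does not notice one planted
coincidence.

\begin{lemma}\label{l:planted}
Let $\Sigma$ be a finite set, and fix a deterministic protocol with inputs
$a,b\in\Sigma^R$ and at most $2^\gamma$ transcripts. Let $\Pi_0$ be the
distribution of the transcript when $a$ and $b$ are independent and uniform. Let
$\Pi_\rho$ be its distribution when, in addition, $b_\rho$ is overwritten by
$a_\rho$. Then
\[
\frac1R\sum_{\rho=1}^R\|\Pi_0-\Pi_\rho\|\le2\sqrt{\gamma/R}.
\]
\end{lemma}

\begin{proof}
Probabilities below refer to independent uniform inputs. The inputs that produce
a transcript $\pi$ form a rectangle $A\times B$. For $\sigma\in\Sigma$ let
\[
f(\sigma)=\frac{\Pr[a\in A\mid a_\rho=\sigma]}{\Pr[a\in A]},\qquad
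g(\sigma)=\frac{\Pr[b\in B\mid b_\rho=\sigma]}{\Pr[b\in B]}.
\]
Then $\Pi_\rho(\pi)=\Pi_0(\pi)\,\E_\sigma[f(\sigma)g(\sigma)]$ for uniform
$\sigma$. Also
\[
fg\ge\min(f,1)\min(g,1)\ge1-(1-f)_+-(1-g)_+ .
\]
The function $f$ is the density of $a_\rho$ given $\pi$, so $\E_\sigma(1-f)_+$ is
the distance of this conditional distribution from uniform. The same holds for
$g$ and $b_\rho$. By the inequalities of Pinsker and Jensen,
\[
\|\Pi_0-\Pi_\rho\|=\sum_\pi\big(\Pi_0(\pi)-\Pi_\rho(\pi)\big)_+
\le\sqrt{I(a_\rho;\pi)}+\sqrt{I(b_\rho;\pi)} .
\]
The coordinates are independent, so $\sum_\rho I(a_\rho;\pi)\le\gamma$, and
likewise for $b$. Averaging over $\rho$ completes the proof.
\end{proof}

In the \emph{nested difference} problem, Alice has a set $X$ and Bob has a set
$Y$, with the promise that $X\subsetneq Y\subseteq[K]$. Bob must output
$\min(Y\setminus X)$. The following is proved in Appendix~\ref{app:nested}.

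\begin{lemma}\label{l:nested}
Let $h,w\ge1$ be integers and $K\ge(100h^2w)^{2h+1}$. No public-coin protocol
with fewer than $h$ alternating messages of $w$ bits solves nested difference
with probability at least $1/2$ on every input satisfying the promise.
\end{lemma}

\section{A lower bound for MST repair}\label{s:lower}

Fix an algorithm as in Theorem~\ref{t:lower}. Let $M$ be its largest expected
number of messages over all deletions in connected planar $n$-node networks. We
may assume $M\le n^2$.

First, $M=\Omega(n)$. In a cycle, delete the edge opposite the heaviest edge. The
endpoints of the heaviest edge must mark it, and they are idle until a chain of
$\Omega(n)$ messages reaches them. Hence we may assume from now on that
$n/q\ge(\lg n)^{c_0}$, for a constant $c_0\ge2$ as large as we wish.

If the algorithm is asynchronous, let every message take one round, and let
simultaneous arrivals be handled in order of the sender's ID. The number of
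rounds is then at most the number of messages plus one. So in either model there
is a $\tau$, polynomial in $n$, such that the execution ends within $\tau$ rounds
with probability at least $0.99$. We consider only these rounds.

\subsection{The networks}

Set
\[
k=\lceil100q\rceil,\qquad \ell=\lfloor n/(8k)\rfloor,\qquad
K=\lfloor\ell^{1/3}\rfloor,\qquad D=\lfloor\ell^{2/3}/2\rfloor .
\]
Then $k\ell=\Theta(n)$ and $\log K=\Theta(\log(n/q))$, and both $K/D$ and
$(\log n)/D$ are $o(1)$.

The red tree has a \emph{hub} and $k$ \emph{legs}, numbered $1,\dots,k$. A leg is
a path of $\ell$ edges from the hub to its \emph{tip}. The blue tree has the same
form. The edge that is deleted joins the two hubs. All tree edges have weight
$1$.

The non-tree edges are called \emph{links}. Each link comes with two new nodes,
its endpoints, which are attached to the tree as leaves. A link has a \emph{type}
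$t\in[K]$ and a \emph{name} $\nu\in[n^3]$. Its weight is $t+1$, and its endpoints
have the ID's $(t,\nu,0)$ and $(t,\nu,1)$, encoded as integers in $(n,n^4]$.
There are three kinds of link, according to where the endpoints are attached:
\begin{center}
\begin{tabular}{l|ll}
 & $(t,\nu,0)$ is a leaf of & $(t,\nu,1)$ is a leaf of\\\hline
red inner link of leg $i$ & the red hub & red tip $i$\\
blue inner link of leg $i$ & blue tip $i$ & the blue hub\\
cut link & the red hub & the blue hub
\end{tabular}
\end{center}
Note that a leaf of a hub has the same initial knowledge whether its link is an
inner link or a cut link.

For a nonempty $Z\subseteq[K]$, define a random network $\cN_0(Z)$. For each leg
number $i$ and type $t$, choose a count $N_{i,t}$ uniformly from
$\{D,\dots,2D-1\}$. Give leg $i$ exactly $N_{i,t}$ red and $N_{i,t}$ blue inner
links of type $t$. For each $t\in Z$, add one cut link of type $t$. Names are
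uniform in $[n^3]$, and all choices are independent.

Even with counts as large as $2D$, the number of nodes so far is at most
$2+2k\ell+8kKD+2K\le n$. We reach exactly $n$ by attaching \emph{padding} leaves
to the red hub. The hubs, the leg nodes and the padding leaves take the ID's
$1,2,\dots$ in a fixed order, padding last. The network is connected and planar,
since its blocks consist of parallel paths between a hub and a tip, or between
the two hubs.

A network is \emph{legal} if its ID's are distinct. The network $\cN_0(Z)$ is
legal with probability at least $1-1/n$. In that case the correct replacement
edge is the cut link of type $\min Z$.

We shall also run the algorithm on illegal networks. To make this well defined,
let a node fall silent as soon as its history is one that cannot occur in a legal
network.

\subsection{Proof of Theorem~\ref{t:lower}}

Fix $X\subsetneq Y\subseteq[K]$ and let $Z=Y\setminus X$. Choose $i\in[k]$ and
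$j\in[\ell]$ uniformly, and let $s=100M/(k\ell)$. If exactly one leaf of the red
hub ends with its link marked, call the type of that link the \emph{answer} of
the execution. The execution is \emph{good} if
\begin{enumerate}[noitemsep,label=(\alph*)]
\item the answer is $\min Z$;
\item at most $k$ messages are sent over cut links;
\item no message is sent over an inner link of leg $i$, red or blue; and
\item at most $s$ messages are sent over the $j$th edges of the two legs numbered
$i$.
\end{enumerate}

\noindent{\it Claim 1:} In $\cN_0(Z)$ the execution is good with probability at
least $0.6$.

\smallskip\noindent{\it Proof of Claim 1:} Fix a legal network. Condition (a)
holds with probability at least $2/3-0.01$. Each of (b) and (c) fails with
probability at most $q/k\le0.01$. The expected number of messages in (d) is at
most $M/(k\ell)$, so (d) fails with probability at most $0.01$. The network is
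illegal with probability at most $1/n$, and $2/3-0.04-1/n\ge0.6$.

\medskip

Now obtain $\cN_1$ from $\cN_0(Z)$ as follows. Number the inner links of each
color, leg and type, and choose $d\in[D]$ uniformly. For every $t\in X$, give the
$d$th blue inner link of leg $i$ and type $t$ the name of the $d$th red one. The
topology is unchanged, but some ID's now occur in both trees.

\smallskip\noindent{\it Claim 2:} In $\cN_1$ the execution is good with
probability at least $0.6-o(1)$.

\smallskip\noindent{\it Proof of Claim 2:} Fix $j$, the counts, and the random
bits of the algorithm. Fix all names except those of the first $D$ inner links of
each color, each leg, and each type in $X$. Arrange the remaining names in
$R=kD$ rows. For $\rho=(i',d')\in[k]\times[D]$, let $a_\rho\in[n^3]^X$ list the
names of the $d'$th red inner links of leg $i'$, and let $b_\rho$ list the
corresponding blue names. In $\cN_0(Z)$ the vectors $a$ and $b$ are independent
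and uniform. In $\cN_1$, the entry $b_{(i,d)}$ is overwritten by $a_{(i,d)}$.

A red player who holds $a$ knows the initial states of all red nodes, and a blue
player who holds $b$ knows those of all blue nodes. Only cut links join the two
parts. The players use Lemma~\ref{l:sim} to decide (b). If it holds, the red
player announces the answer. Each player also announces, for every one of its $k$
legs, whether an inner link of that leg was used, and the number of messages on
its $j$th edge, capped at $\lfloor s\rfloor+1$.

This protocol does not depend on $i$ or $d$, and it has $\gamma=O(k\log n)$ bits.
Its transcript determines, for every value of $i$, whether the execution is good.
By Lemma~\ref{l:planted}, the probability of a good execution changes by at most
$2\sqrt{\gamma/R}=O(\sqrt{(\log n)/D})=o(1)$. Averaging over what we fixed proves
the claim.

\medskip

Next define $\cN_2$. Draw the counts and the inner links as in $\cN_0(Z)$, and
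call these links \emph{regular}. Draw an independent uniform name $\nu_t$ for
each $t\in[K]$. For $t\in Z$, add a cut link of type $t$ and name $\nu_t$. For
$t\in X$, add to leg $i$ one red and one blue inner link, both of type $t$ and
name $\nu_t$. Then pad to $n$ nodes.

\smallskip\noindent{\it Claim 3:} In $\cN_2$ the execution is good with
probability at least $1/2$.

\smallskip\noindent{\it Proof of Claim 3:} Given $i$ and the total number of
inner links of each leg and type, $\cN_1$ and $\cN_2$ have the same distribution.
In both, the names are independent and uniform, except that for each $t\in X$ one
red and one blue link of leg $i$ share a name. The numbering of the links is not
part of the network. The totals have the same distribution too, except for leg
$i$ and $t\in X$, where they are uniform on $\{D,\dots,2D-1\}$ in one case and on
$\{D+1,\dots,2D\}$ in the other. So the two experiments are at distance at most
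$K/D=o(1)$, and Claim 2 applies.

\medskip

\noindent{\it Claim 4:} Nested difference on $[K]$ has a public-coin protocol
with success probability at least $1/2$ and $O(s+1)$ alternating messages of
$O(\log n)$ bits.

\smallskip\noindent{\it Proof of Claim 4:} The public coins give $i$, $j$, the
regular links, all the names $\nu_t$, and the random bits of the algorithm.
Together with $X$ and $Y$ they define $\cN_2$. Alice takes the nodes of the two
legs numbered $i$ that lie beyond their $j$th edges, including the leaves of the
two tips. Bob takes all other nodes. Alice first sends $|X|$, from which Bob
computes the number of padding leaves.

Alice knows the initial states of her nodes, since she knows $X$. Bob knows those
of his nodes as well. Indeed, for each $t\in Y$ the red hub has a leaf
$(t,\nu_t,0)$ whose link leads to the ID $(t,\nu_t,1)$, and the blue hub has a
leaf $(t,\nu_t,1)$ whose link leads to the ID $(t,\nu_t,0)$. This is so whether
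$t\in X$ or $t\in Z$.

The players simulate a rewired system with these initial states. For \emph{every}
$t\in Y$, Bob connects the two leaves just described to each other. Messages that
Alice's nodes send over links are dropped, and so are messages that Bob's nodes
send over regular links of leg $i$. Only the two $j$th edges now join Alice's
nodes to Bob's. The players apply Lemma~\ref{l:sim} with the bound $s$, and Bob
outputs the answer.

The rewired system differs from $\cN_2$ only in what happens to messages sent
over inner links of leg $i$. If the execution in $\cN_2$ is good, there are no
such messages, and by induction on the round the two executions coincide. By (d)
the simulation is then completed, and by (a) Bob outputs $\min(Y\setminus X)$.
Claim 3 gives the success probability.

\medskip

By Claim 4 and Lemma~\ref{l:nested}, $K<(100h^2w)^{2h+1}$ for some $h=O(s+1)$ and
$w=O(\log n)$. Either $h>\lg n$, or this gives $\log K=O(h\log\log n)$. In both
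cases $s+1=\Omega(\log K/\log\log n)$. For $c_0$ large enough, the same bound
holds for $s$. Therefore
\[
M=\frac{sk\ell}{100}=\Omega\Big(\frac{n\log(n/q)}{\log\log n}\Big),
\]
which proves Theorem~\ref{t:lower}.\qed

\section{FindInduced}\label{s:induced}

In this section the nodes know their colors, and we are given a rooted tree $S$
that spans all red and blue nodes.

\subsection{Sampling from an odd set}

The next lemma restates the sampling step of FindAny \cite{KKT} in the form that
we need.

\begin{lemma}\label{l:sample}
Let each node $v$ of a rooted tree hold a set $W_v\subseteq\{0,1\}^s$, and let
$W$ be the set of strings that lie in an odd number of the $W_v$. Sample uses two
broadcast-and-echoes with $O(s)$-bit messages, and returns a string or nothing.
Each $z\in W$ is returned with probability at least $1/(8|W|)$.
\end{lemma}

\begin{proof}
The root broadcasts a pairwise independent function
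$f:\{0,1\}^s\to\{0,\dots,2^{s+1}-1\}$, described by $O(s)$ bits. For each
$i=0,\dots,s$, the echo computes the parity of
$\sum_v|\{z\in W_v:f(z)<2^i\}|$, which is the parity of $|\{z\in W:f(z)<2^i\}|$.
The root broadcasts the least $i$ with odd parity, if there is one. The second
echo returns the XOR of the strings $z\in W$ with $f(z)<2^i$.

Choose $i_0\in\{0,\dots,s\}$ such that $p=2^{i_0-s-1}$ satisfies
$1/(4|W|)<p\le1/(2|W|)$. A given $z\in W$ is the only element of $W$ with
$f(z)<2^{i_0}$ with probability at least $p(1-p|W|)\ge1/(8|W|)$. In that case
$i\le i_0$ and $z$ is returned.
\end{proof}

Sample may return a string outside $W$. When the strings are edge numbers, one
more broadcast-and-echo checks whether the result is an edge of the required
kind, and reports its weight.

\subsection{A spanning forest of an induced subgraph}\label{ss:forest}

Let $U$ be a set of nodes of $S$. Assume that each node knows whether it is in
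$U$, and which of its neighbors are. We build a spanning forest of the induced
subgraph $G[U]$ in $\Lambda=O(\log^2n)$ \emph{levels}. At each level, $U$ is
partitioned into \emph{clusters}, each spanned by a tree of $G[U]$. The clusters
of level $0$ are single nodes.

Using $S$ to wait for the end of each level would cost $\Theta(n)$ messages per
level. Instead, a cluster waits for at most one random neighbor. All work is
directed by a single token, so message delays have no effect on the order of
events.

The token makes one depth-first tour of $S$. On its first visit to a node
$v\in U$, it calls Start$(\{v\},0)$, and it resumes the tour when that call
returns. The flags, requests and watches below are kept separately for each
level.

\medskip\noindent{\bf Start$(C,i)$} \{{\it if $i=\Lambda$, the cluster $C$ is
final and these steps are skipped}\}
\begin{enumerate}[noitemsep]
\item Flag the nodes of $C$ as \emph{started}. Toss a fair coin to make $C$ a
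\emph{host} or a \emph{guest}. Run Sample in $C$, where $W_v$ holds the edge
numbers of the edges of $G[U]$ at $v$. If the result is an edge of $G[U]$ that
leaves $C$, call it $e_C$.
\item If $e_C$ exists, let $v$ be its endpoint outside $C$. A guest leaves a
\emph{request} at $v$, unless $v$ is closed. A host leaves a \emph{watch} at $v$,
unless $v$ is started.
\item For each host $H$ that has left a watch at a node of $C$, call
Close$(H,i)$.
\item If $C$ has left no watch, call Close$(C,i)$.
\end{enumerate}

\noindent{\bf Close$(C,i)$}
\begin{enumerate}[noitemsep]
\item Flag the nodes of $C$ as \emph{closed}.
\item If $C$ is a host, attach to it every guest $C'$ that has left a request at
a node of $C$, using the edge $e_{C'}$. Call Start at level $i+1$ on the
resulting cluster.
\item If $C$ is a guest, call Start$(C',i+1)$ for every guest $C'$ that has left
a request at a node of $C$. If $C$ itself has left no request, call
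Start$(C,i+1)$.
\end{enumerate}

A request or a watch is recorded on the edge over which it arrived. To serve
them, the token traverses the tree of $C$ in a fixed order and crosses each such
edge. The node at the far end acts as the root for the call, and the token
returns over the same edge afterwards.

\medskip\noindent{\bf Proof of correctness}

\begin{lemma}\label{l:forest}
For a suitable $\Lambda=O(\log^2n)$, the procedure sends $O(|U|\log^2n)$ messages
in addition to the tour of $S$. When the tour ends, the final clusters partition
$U$. With probability at least $3/4$ they are the connected components of $G[U]$.
\end{lemma}

\begin{proof}
We show by induction on $i$ that the clusters started at level $i$ partition $U$,
and that each is started once. This is clear for $i=0$. Assume it for some
$i<\Lambda$. A watch is left only at a node that has not been started, and it is
served when that node is started. So every cluster of level $i$ is closed exactly
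once. A request is left only at a node that has not been closed, and it is served
when that node is closed. So every cluster of level $i$ is passed on, exactly
once, as a cluster of level $i+1$ or as part of one.

At each level, the tree of a cluster $C$ is traversed $O(1)$ times and $e_C$ is
crossed $O(1)$ times. This gives $O(|U|)$ messages per level.

Calls at level $i$ never change the state of a lower level and never make a call
at a lower level. Hence the clusters of level $i$, \emph{and the order in which
they are started}, are determined by the random choices at levels below $i$. Fix
those choices. The coins and samples of the clusters of level $i$ are then
independent. Let $d(C)$ be the number of edges of $G[U]$ that leave $C$. By
Lemma~\ref{l:sample}, each of them is $e_C$ with probability at least
$1/(8d(C))$.

\smallskip\noindent{\it Claim:} Let $C$ be a guest and $H$ a host. Suppose that
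$e_C$ leads to $H$, and that $e_H$ leads to a cluster that is started no earlier
than $C$. Then $C$ is attached to $H$.

\smallskip\noindent{\it Proof of Claim:} It suffices to show that $H$ is not
closed when $C$ executes Step 2 of Start. This is clear if $H$ is started after
$C$. Otherwise $e_H$ leads to a cluster $C''$ that is started after $H$, so $H$
leaves a watch. Then $H$ is closed in Step 3 of Start$(C'',i)$. Whether $C''=C$
or $C''$ is started after $C$, this comes after Step 2 of Start$(C,i)$.

\smallskip
Let $m$ be the number of edges of $G[U]$ between different clusters of level $i$,
and suppose $m>0$. Define
\[
\Phi_i=\sum_C d(C)\lg(2n/|C|)\le2m\lg(2n).
\]
Each endpoint of each of the $m$ edges contributes at least $1$ to $\Phi_i$. No
contribution increases at the next level. If $C$ is attached to a cluster at
least as large as itself, each of its $d(C)$ contributions drops by at least $1$.

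Assign each of the $m$ edges to the larger of its two clusters, breaking ties
arbitrarily, and let $a_H$ be the number assigned to $H$. Consider an edge $e$
between $C$ and $H$ that is assigned to $H$. Let $j(e)$ be the number of edges
leaving $H$ whose other cluster is started no earlier than $C$. With probability
at least
\[
\frac14\cdot\frac1{8d(C)}\cdot\frac{j(e)}{8d(H)},
\]
the hypothesis of the claim holds with $e_C=e$. For a fixed $C$, these events are
disjoint for different $e$.

List the edges assigned to $H$ by the starting times of their other clusters,
latest first. The $t$th edge has $j(e)\ge t$, so their values $j(e)$ sum to at
least $a_H^2/2$. Since $\sum_Ha_H=m$ and $\sum_Hd(H)=2m$, the Cauchy--Schwarz
inequality gives
\[
\E[\Phi_i-\Phi_{i+1}]\ \ge\sum_{H:\,d(H)>0}\frac{a_H^2}{512\,d(H)}
\ \ge\ \frac{m}{1024}\ \ge\ \frac{\Phi_i}{2048\lg(2n)} .
\]
As $\Phi_0\le n^2\lg(2n)$, we have $\E\Phi_\Lambda\le1/4$ for some
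$\Lambda=O(\log^2n)$. If any edge joins two final clusters, then
$\Phi_\Lambda\ge1$. By Markov's inequality this has probability at most $1/4$.
\end{proof}

\subsection{The lightest cut edge of an induced subgraph}

FindInduced$(U)$ runs the procedure above. When Start is called on a final
cluster $C$, that cluster sets a threshold $\theta\leftarrow\infty$ and repeats
the following $64\lceil2\lg n\rceil$ times.
\begin{enumerate}[noitemsep]
\item Run Sample in $C$. For a red node $v$, the set $W_v$ holds the edge numbers
of its edges in $G[U]$ that are lighter than $\theta$. For a blue node it is
empty.
\item If the result is an edge lighter than $\theta$ that has a red endpoint in
$C$ and a blue endpoint in $C$, record it and lower $\theta$ to its weight.
\end{enumerate}
After the tour, one broadcast-and-echo in $S$ returns the lightest recorded edge.

\begin{lemma}\label{l:induced}
FindInduced$(U)$ sends $O(1)$ messages over each edge of $S$, and $O(|U|\log^2n)$
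further messages. It returns a cut edge or nothing. If $G[U]$ contains a cut
edge, it returns the lightest one with probability at least $1/2$.
\end{lemma}

\begin{proof}
The searches add $O(|U|\log n)$ messages to those of Lemma~\ref{l:forest}, and
only cut edges are recorded. With probability at least $3/4$, the component of
$G[U]$ that contains its lightest cut edge is a final cluster $C$. In $C$, the
set $W$ consists of the cut edges of $G[C]$ that are lighter than $\theta$,
because an edge with two red endpoints is counted twice.

While $W$ is nonempty, a repetition returns one of its $\lceil|W|/2\rceil$
lightest edges with probability at least $1/16$, and this more than halves $|W|$.
Initially $|W|<n^2$, so $W$ is empty after at most $16\lceil2\lg n\rceil$
repetitions in expectation. By Markov's inequality, the search succeeds with
probability at least $3/4$. Finally, $(3/4)^2>1/2$.
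\end{proof}

\section{MST repair with off-tree messages}\label{s:repair}

It suffices to treat the deletion of a tree edge. If the weight of a tree edge
increases, we unmark it and let it compete with the other cut edges. The endpoint
with the smaller ID directs the repair, and its tree is the red one. The old tree
spanned a component of $G$, so every edge that leaves the red tree is a cut edge.

We use three known tools. The first two send messages only along the red tree.
\begin{itemize}[noitemsep]
\item FindAny \cite{KKT} returns a cut edge or nothing, using $O(n)$ expected
messages. If there is a cut edge, it returns one w.h.p.
\item HP-TestOut \cite{KKT} uses $O(n)$ messages to test whether there is a cut
edge in a given range of weights. If there is none, it always says no. Otherwise
it says yes w.h.p.
\item An \emph{odd hash function} \cite{Th,KKT} is a random map $\varphi$ from
edge numbers to $\{0,1\}$, described by $O(\log n)$ bits. For every fixed
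nonempty set of edges, the sum of $\varphi$ over the set is odd with probability
at least $1/8$.
\end{itemize}

Given $q$ with $n^{2/3}\le q\le n$, set
\[
\beta=\lceil2\lg(n/q)+10\lg\lg n\rceil,\qquad r=2+\lfloor(\lg n)/\beta\rfloor .
\]
Then $2^\beta\le n$ and $r\beta=O(\log n)$. A pairwise independent function $g$
from ID's to $\{0,1\}^\beta$ gives each node a \emph{class}. The \emph{cell} of
an edge is the pair of classes of its endpoints, in order of ID. It is a string
of $2\beta$ bits that both endpoints can compute.

A random set of classes would not be a good choice for $U$. All light cut edges
might share one endpoint, and a random set would probably miss it. We therefore
sample cells that are known to matter.

\medskip\noindent{\bf Repair} \{{\it finds and marks the lightest cut edge}\}
\begin{enumerate}[noitemsep]
\item Run FindAny. If it returns nothing, stop. Otherwise let $e_0$ be the edge
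returned, let $S$ consist of the two trees and $e_0$, and set
$best\leftarrow e_0$. Choose $g$ and broadcast it in $S$. Each node learns its
color from whether the broadcast crossed $e_0$ on its way.
\item Broadcast $best$ and its weight in $S$. Use HP-TestOut to test for a cut
edge lighter than $best$. If it says no, mark $best$, erase all working storage,
and stop.
\item Broadcast a fresh odd hash function $\varphi$ in the red tree. Each red
node $v$ lets $W_v$ be the set of cells that contain an odd number of its edges
$e$ that are lighter than $best$ and have $\varphi(e)=1$. Run $r$ independent
copies of Sample on these sets, packed into the same messages.
\item Broadcast the returned cells in $S$. Let $U$ be the set of nodes of $S$
whose class occurs in one of them.
\item Run FindInduced$(U)$ with fresh storage. If it returns an edge lighter than
$best$, make that edge $best$. Go to Step 2.
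\end{enumerate}
The messages of Steps 3 and 4 have $O(\log n+r\beta)=O(\log n)$ bits. After Step
4, each node can tell from the ID's which of its neighbors are in $U$.

\medskip\noindent{\bf Proof of correctness}

\begin{lemma}\label{l:iter}
For every fixed $g$, the expected number of iterations of Steps 2--5 is
$O(1+\beta/\log r)$.
\end{lemma}

\begin{proof}
Call a cell \emph{alive} if it contains a cut edge lighter than $best$, and let
$A$ be the set of alive cells. This set never grows, and the algorithm stops in
Step 2 if it is empty. Otherwise, order $A$ by the weight of the lightest cut
edge in each cell, and let $A^*$ consist of the first $\lceil|A|/r\rceil$ cells.

Consider the set $W$ in Step 3. An edge with two red endpoints is counted twice.
So a cell is in $W$ exactly when $\varphi$ has an odd sum over the cut edges of
that cell that are lighter than $best$. Hence $W\subseteq A$, and each alive cell
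is in $W$ with probability at least $1/8$. The fraction of $A^*$ that lies in $W$
has expectation at least $1/8$ and is at most $1$. It is therefore at least
$1/16$ with probability at least $1/16$.

Fix a $\varphi$ for which this happens. By Lemma~\ref{l:sample}, each copy of
Sample returns a cell of $A^*$ with probability at least
\[
\frac{|W\cap A^*|}{8|W|}\ge\frac{|A|/(16r)}{8|A|}=\frac1{128r}.
\]
So with probability at least $1-e^{-1/128}$, some copy does. Then $G[U]$ contains
the lightest cut edge of that cell. By Lemma~\ref{l:induced}, with probability at
least $1/2$, Step 5 makes $best$ at least as light as this edge. Only earlier
cells in the order can then remain alive, and there are fewer than $|A|/r$ of
them.

Thus, whatever the history, an iteration either stops or, with at least a
constant probability, divides $|A|$ by more than $r$. Initially
$|A|\le2^{2\beta}$, so $\lceil2\beta/\lg r\rceil$ such iterations empty $A$.
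\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
The edge $best$ is always a cut edge. The repair is therefore correct unless
FindAny or some call of HP-TestOut misses an edge. The expected number of calls
is $O(\log n)$, so the repair is correct w.h.p.

Let $\Gamma$ be the size of the largest class. By pairwise independence, the
expected sum of the squares of the class sizes is at most
$n+n^2/2^\beta\le2n^2/2^\beta$. Hence
\[
\E\Gamma\le2n/2^{\beta/2}\le2q/\lg^5n .
\]
An iteration sends $O(1)$ messages over each edge of $S$, and the only off-tree
edge of $S$ is $e_0$. Since $|U|\le2r\Gamma=O(\Gamma\log n)$, it sends
$O(\Gamma\log^3n)$ further messages. Lemma~\ref{l:iter} bounds the expected
number of iterations by $O(\log n)$ for every $g$. So the expected number of
off-tree messages is
\[
O(\log n+\E\Gamma\cdot\log^4n)=O(\log n+q/\log n),
\]
which is at most $q$ for large $n$. The expected number of all messages is
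$O(n(1+\beta/\log r))$. This is the stated bound, because
$\beta=\Theta(\lambda)$. The time is at most proportional to the number of
messages. For $q=n$ we have $\beta=O(\log\log n)$ and
$\log r=\Omega(\log\log n)$, and the bound is $O(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:tight}]
The lower bound is Theorem~\ref{t:lower}. For $q\le n^{1-\eps}$ it is
$\Omega(n\log n/\log\log n)$. The repair of \cite{KKT} attains this, and its only
off-tree message notifies the far endpoint of the replacement edge. For
$q\ge n/2^{(\log n)^{1-\eps}}$ we have $\lambda=O((\log n)^{1-\eps})$, so the
denominator in Theorem~\ref{t:upper} is $\Omega(\log\log n)$ and the two theorems
match. The lower bound is $O(n)$ only if $\log(n/q)=O(\log\log n)$, and such $q$
lie in this second range.
\end{proof}

\section{Open problems and conclusions}

The factor $\log n/\log\log n$ between FindMin and FindAny is, for repair, the
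price of communicating along the tree. It cannot be reduced asymptotically with
$n^{1-\eps}$ off-tree messages, and it disappears with $n/(\log n)^{O(1)}$.

Some questions remain. What is the exact trade-off when $\log(n/q)$ is
$(\log n)^{1-o(1)}$ but $o(\log n)$? There our algorithm loses because few cell
names fit in one message. Can $O(n)$ messages be achieved with the
$O(\log(n+u))$ bits of working memory per node that FindMin uses? Can they be
achieved w.h.p.\ rather than in expectation? Finally, our algorithm uses the fact
that the two trees together span a component, and its cost is proportional to $n$
rather than to the size of one tree. It is therefore not a direct substitute for
FindMin on the small fragments that arise in MST construction. Can an arbitrary
fragment $T$ find its lightest outgoing edge with $O(|T|)$ messages?

\appendix

\section{Proof of Lemma~\ref{l:nested}}\label{app:nested}

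We use \emph{correlated sampling} (see \cite{Hol}). For every finite set, public
coins can be used to define a sample $\xi(p)$ for each distribution $p$ on that
set, so that $\xi(p)$ has distribution $p$ and
$\Pr[\xi(p)\ne\xi(p')]\le2\|p-p'\|$ for all $p$ and $p'$.

Let $B=100h^2w$ and $\mu=B^{h+1}$. We define random binary strings of
\emph{depth} $g$ and length $B^g$. The string of depth $0$ is $1$. For $g\ge1$,
choose $J\in[B]$ uniformly and concatenate $B$ blocks of length $B^{g-1}$. The
first $J-1$ blocks are zero, and the others are independent strings of depth
$g-1$.

In the \emph{game of depth $g$}, a string $z$ of depth $g$ is drawn. Alice gets
an independent uniform vector $a\in\mathbb{Z}_\mu^{B^g}$, and Bob gets $b=a+z$.
They win if Bob outputs the position of the first $1$ in $z$. Let $\cD_g$ be the
distribution of $(a,b)$. Each of $a$ and $b$ alone is uniform and independent of
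$z$. Write $a_j$ and $b_j$ for the $j$th blocks. Given $J$, the pairs $(a_j,b_j)$
are independent. For $j<J$ they are equal and uniform, and for $j\ge J$ they have
distribution $\cD_{g-1}$.

\smallskip\noindent{\it Claim:} Let $g\ge2$. If a protocol with $t\ge1$ messages
of $w$ bits wins the game of depth $g$ with probability $P$, then a protocol with
$t-1$ such messages wins the game of depth $g-1$ with probability at least
$P-2\sqrt{w/B}$.

\smallskip\noindent{\it Proof of Claim:} By averaging, we may take the protocol
to be deterministic. Suppose that Alice sends the first message, $F=F(a)$.

Consider first the auxiliary distribution in which all $B$ pairs $(a_j,b_j)$ are
independent with distribution $\cD_{g-1}$. For $0\le j\le B$, let $p_j$ be the
conditional distribution of $F$ given $a_{\le j}$ and $b_{>j}$. The pairs are
independent, so $p_j$ is also the distribution of $F$ given $a_{\le j}$ and all
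of $b$. By the chain rule,
\[
\sum_{j=1}^B\E\,\mathrm{KL}(p_j\,\|\,p_{j-1})
=\sum_{j=1}^BI(F;a_j\mid a_{<j},b)=I(F;a\mid b)\le w .
\]
Both $p_j$ and $p_{j-1}$ are functions of $(a,b_{\ge j})$. This pair has the same
distribution in the auxiliary experiment as in $\cD_g$ conditioned on $J=j$. So,
under $\cD_g$, the distribution of $F$ given $J$, $a_{\le J}$ and $b_{\ge J}$ is
$p_J$. Moreover, the inequalities of Pinsker and Jensen give
\[
\E\|p_J-p_{J-1}\|\le\sqrt{w/B}.
\]

Now suppose the players get an input from $\cD_{g-1}$. With public coins they
choose a uniform $J$, uniform blocks $a_{<J}=b_{<J}$, and uniform blocks
$b_{>J}$. They use their input as $(a_J,b_J)$. Bob now has all of $b$. Alice can
compute $p_J$, and Bob can compute $p_{J-1}$, which depends only on $a_{<J}$ and
$b_{\ge J}$. Alice takes $\xi(p_J)$ as the first message, and Bob takes
$\xi(p_{J-1})$.

Alice then privately draws $a_{>J}$ from its conditional distribution given
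$a_{\le J}$, $b_{>J}$, and $F(a)=\xi(p_J)$. The resulting pair $(a,b)$ has
distribution exactly $\cD_g$, and Alice's version of the first message is $F(a)$.
Bob's version differs from it with probability at most $2\sqrt{w/B}$. They run
the remaining $t-1$ messages, and Bob reports the position of his output within
its block. This is correct whenever the two versions agree and the original
protocol wins on $(a,b)$.

If Bob sends the first message, exchange the roles of $a$ and $b$ in the
construction. We used only that the blocks before $J$ are equal, that the later
pairs are independent copies of $\cD_{g-1}$, and that each player's input is
uniform. These facts are symmetric. The claim follows.

\medskip

Suppose now that a protocol as in the lemma exists. Pad it to exactly $h-1$
messages. Since $K\ge B^h\mu$, we may identify an initial segment of $[K]$ with
$[B^h]\times\{0,\dots,\mu-1\}$, in lexicographic order. Given an input from
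$\cD_h$, represent its coordinates $a(t)$ and $b(t)$ in $\{0,\dots,\mu-1\}$, and
let
\[
X=\{(t,v):v<a(t)\},\qquad Y=\{(t,v):v<b(t)\}.
\]
With probability at least $1-B^h/\mu=1-1/B$, no coordinate of $a$ equals $\mu-1$.
In that case $X\subsetneq Y$, and the first component of $\min(Y\setminus X)$ is
the position of the first $1$ in $z$. So the protocol wins the game of depth $h$
with probability at least $1/2-1/B$.

Apply the claim $h-1$ times. Each application loses at most
$2\sqrt{w/B}=1/(5h)$. We obtain a protocol with no messages that wins the game of
depth $1$ with probability at least $1/2-1/B-1/5>1/B$. But in that game the
answer is uniform in $[B]$ and independent of Bob's input. This is a
contradiction.\qed

\end{document}
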